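\documentclass[11pt]{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\remp}{R_{\rm emp}}
\newcommand{\rpop}{R_{\rm pop}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UC}{{\rm UC}}
\newcommand{\Exc}{{\rm Exc}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pt}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}
\title{\textbf{A Tight Lower Bound for\\ Algorithm-Dependent Uniform Convergence}}
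\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Algorithmic stability is usually motivated by problems on which uniform convergence fails. The known failures concern the whole hypothesis class, the whole range of a learner, or the typical outputs of particular algorithms. They leave open whether one can always choose a good algorithm and prove uniform convergence over the hypotheses it typically returns under the true distribution. We show that one cannot. In stochastic convex optimization, the best rate that can be certified in this way, over all algorithms, is $\Theta(n^{-1/4})$ for Lipschitz losses and $\Theta(n^{-1/3})$ for smooth losses, whereas stability certifies $n^{-1/2}$. We determine the whole trade-off with accuracy. In particular, in dimension $\mathcal{O}(n^2\log n)$, every rate-optimal algorithm has a uniform convergence error bounded below by a constant. In classification the failure is total. We give a partial concept class of VC dimension one that a uniformly stable algorithm learns at rate $n^{-1/2}$, but on which, up to the allowed failure probability, uniform convergence certifies no algorithm to be better than a coin flip.
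\end{abstract}

\section{Introduction}
There are two standard ways to prove that a learning algorithm generalizes. The first places its output in a class of small complexity and applies uniform convergence. The second shows that the output reacts little to any single training example \citep{bousquet2002stability}. \cite{liu2020tight} identified the limit of the second method: a $\gamma$-stable algorithm with bounded loss can have generalization error $\Omega(\gamma+1/\sqrt n)$. This paper identifies the limit of the first method on the problems for which stability is usually preferred.

The usual evidence for that preference comes from stochastic convex optimization, where uniform convergence over the whole domain fails \citep{shalev2010learnability,feldman2016generalization}. This evidence is incomplete. In the basic hard instances the origin is optimal, and a regularized learner returns it. Uniform convergence then holds trivially over the hypotheses that this learner uses. Is stability really needed, or does uniform convergence suffice once the algorithm and the class are well chosen?

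To state the question precisely, let $\Scal=(z_1,\ldots,z_n)$ consist of i.i.d.\ examples from a distribution $P$. For a hypothesis $h$ and a loss $\ell$, write
\begin{equation}
\rpop(h)=\E_{z\sim P}\,\ell(h,z),\qquad \remp(h;\Scal)=\frac1n\sum_{i=1}^n\ell(h,z_i).
\end{equation}
An algorithm $\Acal$ maps $\Scal$ to a hypothesis $\Acal_\Scal$. It is (uniformly) $\gamma$-stable if replacing one example of any training set changes $\ell(\Acal_\Scal,z)$ by at most $\gamma$ at every $z$. In the spirit of \cite{nagarajan2019uniform}, we define its \emph{algorithm-dependent uniform convergence error} as
\begin{equation}\label{eq:uc}
\UC_\delta(\Acal,P)=\inf_{K:\ \P(\Acal_\Scal\in K)\ge1-\delta}\ \ \E_{\Scal'\sim P^n}\ \sup_{h\in K}\big|\remp(h;\Scal')-\rpop(h)\big|.
\end{equation}
The class $K$ may depend on $\Acal$, $P$ and $n$. If the algorithm uses a random seed, $K$ may depend on the seed too, and probabilities and expectations include the seed. We assume measurability throughout. By symmetrization, the expectation in \eqref{eq:uc} is at most twice the Rademacher complexity of the losses of $K$. A lower bound on $\UC_\delta$ therefore limits every argument that bounds the Rademacher complexity, covering numbers or VC dimension of such a class.

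A constant algorithm has small $\UC_\delta$, so the question is whether accuracy and uniform convergence can be had together. We call the sum of the excess risk and $\UC_\delta$ the \emph{certified error}.

\begin{thm}[informal]\label{thm:informal}
\leavevmode
\begin{enumerate}
\item In stochastic convex optimization, every algorithm with excess risk at most $\alpha\ge n^{-1/2}$, where $\alpha$ is below a small constant, has $\UC_\delta=\Omega(\frac{1}{\alpha\sqrt n})$ on some distribution. This is tight. The best certified error is $\Theta(n^{-1/4})$, and it is $\Theta(n^{-1/3})$ for smooth losses.
\item There is a realizable classification problem that an $\mathcal{O}(n^{-1/2})$-stable algorithm learns with error $\mathcal{O}(n^{-1/2})$, and on which every algorithm has worst-case certified error at least $\frac12-\delta$ for every $n$.
\end{enumerate}
\end{thm}

Thus uniform convergence needs $\Theta(1/\epsilon^4)$ examples to certify accuracy $\epsilon$ in convex optimization, where stability needs $\Theta(1/\epsilon^2)$. For general learnable problems no number of examples is enough. To our knowledge, these are the first lower bounds on \eqref{eq:uc} that hold for all learning algorithms.

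\subsection{Review of upper bounds}
For a $\gamma$-stable algorithm and a loss bounded by one, \cite{bousquet2002stability} bound the generalization error, with probability $1-\delta$, by
\begin{equation}\label{eq:old}
\mathcal{O}\left(\Big(\gamma\sqrt n+\frac1{\sqrt n}\Big)\sqrt{\log\frac1\delta}\right).
\end{equation}
\cite{feldman2019high} and \cite{bousquet2020sharper} reduced the factor $\sqrt n$ in the first term to logarithms. \cite{nguyen2026log} removed the last of these and obtained
\begin{equation}\label{eq:new}
\mathcal{O}\left(\gamma\log\frac1\delta+\sqrt{\frac{\log(1/\delta)}{n}}\right).
\end{equation}
Matching examples are due to \cite{liu2020tight} for constant $\delta$ and to \cite{dewasurendra2026sharp} for small $\delta$.

In convex optimization, regularization reaches excess risk $\alpha$ with $\gamma=\mathcal{O}(\frac1{\alpha n})$. The best choice of $\alpha$ gives the rate $n^{-1/4}$ through \eqref{eq:old} and the rate $n^{-1/2}$ through \eqref{eq:new}. The quantity $\frac1{\alpha\sqrt n}$ in Theorem \ref{thm:informal} is the term $\gamma\sqrt n$ of \eqref{eq:old}. So in this setting uniform convergence is exactly as strong as the original stability bound, and no change of algorithm lets it recover the later improvements.

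\subsection{Other related works}
\cite{nagarajan2019uniform} showed that algorithm-dependent uniform convergence can fail for gradient descent, by transforming the training set into an equally likely set on which the output performs badly. We use this device as well. Related failures are known for least-norm interpolation \citep{zhou2020uniform,bartlett2021failures} and near-maximum-margin classifiers \citep{glasgow2023max}. In convex optimization, \cite{dauber2020implicit} limit explanations of stochastic gradient descent by implicit regularization. Each of these results concerns a specified family of algorithms. On the positive side, \cite{liu2017algorithmic} and \cite{amir2022thinking} use uniform convergence in a distribution-dependent ball for linear models. Our upper bound uses the same kind of ball.

Lower bounds for all algorithms are known for other quantities. \cite{livni2023information} and \cite{attias2024information} use fingerprinting to show that accurate convex learners reveal much information about their training sets. This does not imply a failure of uniform convergence, since it already occurs for linear losses, for which uniform convergence holds on the whole ball. \cite{alon2021theory} give a partial concept class of VC dimension one all of whose learners have ranges of unbounded VC dimension, using lower bounds from communication complexity. Our classification result needs only the typical outputs under a single distribution, and its proof is elementary.

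\section{Preliminaries}
We call $(\Scal,\Scal')$ a pair of \emph{twins} for $P$ if each has law $P^n$. The two sets may depend on each other in any way, but the pair is independent of the algorithm's seed.

\begin{lem}[twins]\label{lem:twin}
Suppose that twins for $P$ satisfy $\remp(\Acal_\Scal;\Scal')-\rpop(\Acal_\Scal)\ge\Delta>0$ with probability at least $q$. Then $\UC_\delta(\Acal,P)\ge(q-\delta)\Delta$.
\end{lem}
\begin{proof}
Take any $K$ allowed in \eqref{eq:uc}. With probability at least $q-\delta$, the assumed inequality holds and $\Acal_\Scal\in K$. On this event the supremum in \eqref{eq:uc} is at least $\Delta$.
\end{proof}

We must construct twins without knowing what the algorithm does. The next lemma supplies the property that all accurate algorithms share. It is a Gaussian form of the fingerprinting lemma \citep{dwork2015robust}.

\begin{lem}[fingerprinting]\label{lem:fp}
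Let $\mu,\xi_1,\ldots,\xi_n$ be independent $N(0,I_d/d)$ vectors and let $\eta>0$. Let $w$, with $\|w\|\le1$, be a function of $(\eta\mu+\xi_i)_{i\le n}$ and of independent randomness. Then
\begin{equation}
\E\Big[\Big(\ip{w}{\mu}-\eta\sum_{i=1}^n\ip{w}{\xi_i}\Big)^2\Big]\le\frac{1+n\eta^2}{d}.
\end{equation}
\end{lem}
\begin{proof}
The vector $g=\mu-\eta\sum_i\xi_i$ is jointly Gaussian with the vectors $\eta\mu+\xi_i$ and is uncorrelated with each of them. Hence it is independent of $w$. Its covariance is $(1+n\eta^2)I_d/d$, and the left side equals $\E\ip{w}{g}^2$.
\end{proof}

An output that correlates with the signal must therefore correlate with the noise in its training set. Our last lemma shows that it can correlate with few other noise vectors.

\begin{lem}[Gaussian codebook]\label{lem:code}
Let $\xi_1,\ldots,\xi_M$ be independent $N(0,I_d/d)$ vectors, let $s\le M$ be a positive integer, and put $\tau=2/\sqrt s$. If $d\ge C_0\,s\log(2M)$ for a large absolute constant $C_0$, then with probability at least $0.995$:
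\begin{enumerate}
\item[(i)] $\|\sum_{a\in T}\xi_a\|\le2\sqrt{|T|}$ for every $T\subset[M]$ with $|T|\le s$;
\item[(ii)] the mean $\bar\xi=\frac1M\sum_a\xi_a$ satisfies $\|\bar\xi\|\le\tau$;
\item[(iii)] for every $\|w\|\le1$, the set $H(w)=\{a:\ip{w}{\xi_a}>\tau\}$ has fewer than $s$ elements.
\end{enumerate}
\end{lem}
\begin{proof}
A $d\times s$ matrix with independent $N(0,1/d)$ entries has operator norm above $1+\sqrt{s/d}+u$ with probability at most $e^{-du^2/2}$ \citep[Theorem II.13]{davidson2001local}. Take $u=1/2$ and use $d\ge4s$. Outside an event of probability $M^se^{-d/8}\le0.005$, every matrix formed by at most $s$ of the vectors has norm at most $2$. This gives (i). The vector $\bar\xi$ is the average of the means over all $s$-subsets, so (i) gives (ii). Finally, $s$ elements of $H(w)$ would satisfy $\sum_a\ip{w}{\xi_a}^2>s\tau^2=4$, contradicting the norm bound.
\end{proof}

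\section{Main Results}
\subsection{Stochastic convex optimization}
Let $\Wcal$ be the Euclidean unit ball of $\R^d$. A \emph{convex problem} is a loss $\ell(w,z)\in[-1,1]$ that is convex and $1$-Lipschitz in $w\in\Wcal$. It is $\beta$-smooth if its gradient in $w$ is $\beta$-Lipschitz. The value $\beta=\infty$ imposes no smoothness condition. We write $\Exc(\Acal,P)=\E\,\rpop(\Acal_\Scal)-\min_{\Wcal}\rpop$.

\begin{thm}[lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\beta\in[1,\infty]$, $n^{-1/2}\le\alpha\le1/400$ and $d\ge C\alpha^2n^3\log n$. There is a $\beta$-smooth convex problem in dimension $d$ such that, if an algorithm satisfies $\Exc(\Acal,P)\le\alpha$ for all finitely supported $P$, then some such $P$ has twins for which, with probability at least $3/4$,
\begin{equation}\label{eq:main}
\remp(\Acal_\Scal;\Scal')-\rpop(\Acal_\Scal)\ \ge\ \Delta:=c\min\Big\{\frac1{\alpha\sqrt n},\ \frac{\beta}{\alpha^2n}\Big\}.
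\end{equation}
In particular, $\UC_\delta(\Acal,P)\ge\Delta/4$ for every $\delta\le1/2$.
\end{thm}

\begin{proof}
The hard algorithm of \cite{liu2020tight} casts a vote of size $\gamma$ on each of $n$ orthogonal training points. We show that, on a suitable problem, every accurate algorithm casts such votes, of average size $\Omega(\frac1{\alpha n})$. Each example also carries a random polytope whose facets detect votes on a tiny fraction of the codebook. An independent polytope almost never detects anything, so the polytopes barely affect the risk and do not help the learner. In the twin, however, every polytope detects all $n$ votes. These add up in Euclidean norm to $\Omega(\frac1{\alpha\sqrt n})$.

\emph{The problem.} An example is a pair $z=(x,V)$, where $x\in\R^d$ has $\|x\|\le4$ and $V\subset\R^d$ is finite. Let $V^\circ=\{u\in\R^d:\ip{u}{v}\le1\text{ for all }v\in V\}$. Define $\phi(r)=\beta r^2/2$ for $0\le r\le1/\beta$ and $\phi(r)=r-\frac1{2\beta}$ for larger $r$, with $\phi(r)=r$ when $\beta=\infty$. The loss is
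\begin{equation}
\ell(w,z)=-\frac18\ip{w}{x}+\frac12\,\phi\big(\dist(w,V^\circ)\big).
\end{equation}
The distance to a convex set is convex and $1$-Lipschitz. For finite $\beta$, its composition with $\phi$ is its Moreau envelope, which is also $\beta$-smooth. Since $\ell(0,z)=0$, we have a $\beta$-smooth convex problem. We will use that $\phi(1)\le1$, that $\phi(r)\ge\frac12\min\{r,\beta r^2\}$, and that $\phi(r)/r^2$ is nonincreasing.

\emph{The distributions.} Set
\begin{gather*}
\eta=400\alpha,\qquad t=\frac1{16\eta\sqrt n},\qquad s=\lceil(2048\,\eta n)^2\rceil,\\
\tau=\frac2{\sqrt s},\qquad \varepsilon=\frac{t^2}{100\,sn^2},\qquad M=\lceil400\,n\,\varepsilon^{-n}\rceil.
\end{gather*}
Since $n^{-1/2}\le\eta\le1$, we have $t\le1$, $s\ge n$, $M\ge100sn^2$ and
\begin{equation}\label{eq:tau}
\tau\le\frac1{1024\,\eta n}\le\min\Big\{\frac{\eta}{1024},\ \frac{t^2}4\Big\}.
\end{equation}
Moreover, $s\log(2M)=\mathcal{O}(\alpha^2n^3\log n)$, so Lemma \ref{lem:code} applies when $C$ is large.

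Let $\theta=(\mu,\xi_1,\ldots,\xi_M)$ consist of independent $N(0,I_d/d)$ vectors. Let $G$ be the event that $0.9\le\|\mu\|\le1.1$ and that the conclusions of Lemma \ref{lem:code} hold. For large $C$ we have $\P(G)\ge0.99$. An \emph{index pair} $(a,B)$ consists of a uniform $a\in[M]$ and an independent set $B\subset[M]$ that contains each element independently with probability $\varepsilon$. Let $P_\theta$ be the law of
\begin{equation}\label{eq:example}
z(a,B)=(\eta\mu+\xi_a,\ V_B),\qquad V_B=\{\xi_b/\tau:b\in B\}.
\end{equation}
On $G$ all these examples are valid. We let $\Acal$ return $0$ on invalid inputs, so that it is defined for every $\theta$.

\pt{Part 1: construct the twins}
Independently of $\theta$, draw $2n$ independent index pairs $(\tilde a_i,B_i)$ and $(a'_i,B'_i)$, $i\le n$. Put $I=\bigcap_jB'_j$. Let $E_1$ be the event that the $\tilde a_i$ are distinct and $|I|\ge n$. On $E_1$, let $(a_1,\ldots,a_n)$ be a uniformly random tuple of distinct elements of $I$. Otherwise let $a_i=\tilde a_i$. Define
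\[
\Scal=\big(z(a_i,B_i)\big)_{i\le n},\qquad \Scal'=\big(z(a'_j,B'_j)\big)_{j\le n},\qquad w=\Acal_\Scal.
\]
Given $E_1$, the law of $I$ is invariant under permutations of $[M]$. So, given $E_1$, both $(a_i)$ and $(\tilde a_i)$ are uniform tuples of distinct elements of $[M]$. It follows that $(a_i)$ is uniform on $[M]^n$. It is also independent of $(B_i)$. Hence, given $\theta$, the sets $\Scal$ and $\Scal'$ are twins for $P_\theta$.

The size $|I|$ is binomial with mean $M\varepsilon^n\ge400n$, so Chebyshev's inequality gives $\P(|I|<n)\le0.01$. The $\tilde a_i$ collide with probability at most $n^2/M\le0.01$. Thus $\P(E_1)\ge0.98$. Let $E_2$ be the event that no $a_i$ belongs to any $B_j$. Then $\P(E_2)\ge1-n^2\varepsilon\ge0.99$.

\pt{Part 2: compute the population risk}
Fix $\theta\in G$. For every $u\in\Wcal$,
\begin{equation}\label{eq:pop}
\rpop(u)=-\frac\eta8\ip{u}{\mu}-\frac18\ip{u}{\bar\xi}+\pi(u),\qquad \pi(u)=\frac12\,\E_B\,\phi\big(\dist(u,V_B^\circ)\big).
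\end{equation}
We have $u\in V_B^\circ$ unless $B$ meets $H(u)$, which has probability at most $s\varepsilon$. The distance is always at most $1$, because $0\in V_B^\circ$. Using $\phi(1)\le\min\{1,\phi(t)/t^2\}$, we obtain
\begin{equation}\label{eq:pi}
0\le\pi(u)\le\frac{s\varepsilon\,\phi(1)}2\le\frac{\min\{\eta,\phi(t)\}}{200}.
\end{equation}
If $\ip{u}{\mu}\le1/2$, comparison with $\mu/\|\mu\|$ shows that the excess risk of $u$ is at least
\[
\frac\eta8(0.9-0.5)-\frac\tau4-\frac\eta{200}\ \ge\ \frac\eta{40}=10\alpha.
\]
By Markov's inequality, the event $E_3=\{\ip{w}{\mu}>1/2\}$ has conditional probability at least $0.9$ for every $\theta\in G$.

\pt{Part 3: lower bound the empirical risk on the twin}
Condition on all the index variables, and suppose that $E_1\cap E_2$ holds. Then $\Scal$ is a function of $(\eta\mu+\xi_{a_i})_{i\le n}$ and of the vectors $\xi_b$ with $b\notin\{a_1,\ldots,a_n\}$. The latter are independent of $(\mu,\xi_{a_1},\ldots,\xi_{a_n})$, so Lemma \ref{lem:fp} applies. We do not condition on $G$ in this step. The event
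\[
E_4=\Big\{\ip{w}{\mu}-\eta\sum_i\ip{w}{\xi_{a_i}}\le\frac14\Big\}
\]
therefore fails with conditional probability at most $16(1+n\eta^2)/d\le0.01$.

Let $E_5$ be the event that no $a'_j$ lies in $H(w)$. The $a'_j$ are independent of $(\theta,w)$, so $\P(G\setminus E_5)\le ns/M\le0.01$. Altogether, the event $E=G\cap E_1\cap\cdots\cap E_5$ has probability at least $0.84$.

Suppose that $E$ holds. By $E_3$ and $E_4$, we have $\sum_i\ip{w}{\xi_{a_i}}\ge\frac1{4\eta}$. Fix $j$. By $E_1$, the set $B'_j$ contains every $a_i$. Thus each $u\in V_{B'_j}^\circ$ satisfies $\sum_i\ip{u}{\xi_{a_i}}\le n\tau\le\frac1{8\eta}$. Lemma \ref{lem:code}(i) now gives
\[
2\sqrt n\,\|w-u\|\ \ge\ \Big\langle w-u,\sum_i\xi_{a_i}\Big\rangle\ \ge\ \frac1{8\eta}.
\]
Hence $\dist(w,V_{B'_j}^\circ)\ge t$ for all $j$. Together with $E_5$, this yields
\begin{equation}\label{eq:emp}
\remp(w;\Scal')\ge-\frac\eta8\ip{w}{\mu}-\frac\tau8+\frac{\phi(t)}2.
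\end{equation}
Since $\beta\ge1$ and $t\le1$, we have $\phi(t)\ge t^2/2$, and \eqref{eq:tau} gives $\tau/4\le\phi(t)/8$. Subtracting \eqref{eq:pop} from \eqref{eq:emp} and using \eqref{eq:pi}, we find
\[
\remp(w;\Scal')-\rpop(w)\ \ge\ \frac{\phi(t)}2-\frac\tau4-\frac{\phi(t)}{200}\ \ge\ \frac{\phi(t)}4\ \ge\ \frac18\min\{t,\beta t^2\}.
\]
As $t=\frac{1}{6400\,\alpha\sqrt n}$, this is \eqref{eq:main}. By averaging, some $\theta\in G$ has $\P(E\mid\theta)\ge3/4$. We take $P=P_\theta$ and apply Lemma \ref{lem:twin}.
\end{proof}

For $\alpha$ of order $n^{-1/2}$, Theorem \ref{thm:lower} gives $\UC_\delta=\Omega(1)$ in dimension $\mathcal{O}(n^2\log n)$, even for $1$-smooth losses. A standard argument shows that the whole trade-off is attained by regularization.

\begin{thm}[upper bound]\label{thm:upper}
Consider a $\beta$-smooth convex problem in any dimension. Let $\alpha\ge2/\sqrt n$, and let $\Acal_\Scal$ minimize $\remp(w;\Scal)+\frac\alpha2\|w\|^2$ over $\Wcal$. Then, for every $P$, we have $\Exc(\Acal,P)\le\alpha$ and
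\[
\UC_\delta(\Acal,P)\le\frac3{\sqrt n}+2\min\{r,\beta r^2\},\qquad r=\frac{2\sqrt{\log(e/\delta)}}{\alpha\sqrt n}.
\]
\end{thm}
\begin{proof}
Let $w,w'$ be the outputs on two training sets that differ in one example. Adding the two strong convexity inequalities gives $\alpha\|w-w'\|^2\le\frac2n\|w-w'\|$. So $\|w-w'\|\le\gamma:=\frac2{\alpha n}$, and $\Acal$ is $\gamma$-stable. Its expected generalization error is then at most $\gamma$ \citep{bousquet2002stability}, whence $\Exc(\Acal,P)\le\alpha/2+\gamma\le\alpha$.

Let $\bar w=\E\Acal_\Scal$. The Efron--Stein inequality gives $\E\|\Acal_\Scal-\bar w\|^2\le n\gamma^2/2$. By McDiarmid's inequality, with probability at least $1-\delta$,
\[
\|\Acal_\Scal-\bar w\|\le\gamma\sqrt{n/2}\,\big(1+\sqrt{\log(1/\delta)}\big)\le r.
\]
Take $K=\{w\in\Wcal:\|w-\bar w\|\le r\}$ and put $D(w)=\remp(w;\Scal')-\rpop(w)$. The function $D$ is $2$-Lipschitz and $\E|D(\bar w)|\le n^{-1/2}$. Thus $\E\sup_K|D|\le n^{-1/2}+2r$. For finite $\beta$, the first-order Taylor remainder of each loss at $\bar w$ lies in $[0,\beta r^2/2]$ on $K$. Therefore
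\[
\sup_K|D|\le|D(\bar w)|+2\|\nabla D(\bar w)\|+\beta r^2/2.
\]
The bound $\E\|\nabla D(\bar w)\|\le n^{-1/2}$ completes the proof.
\end{proof}

\begin{cor}[best certified rate]\label{cor:rate}
Fix $\delta\in(0,1/2]$. The supremum, over $\beta$-smooth convex problems of all dimensions, of
\[
\inf_\Acal\ \sup_P\ \big[\Exc(\Acal,P)+\UC_\delta(\Acal,P)\big]
\]
is $\Theta(n^{-1/4})$ for $\beta=\infty$ and $\Theta(n^{-1/3})$ for $\beta=1$.
\end{cor}
\begin{proof}
Take $\alpha=n^{-1/4}$ in the first case and $\alpha=n^{-1/3}$ in the second, with $n$ large. Theorem \ref{thm:upper} gives the upper bound $\mathcal{O}(\alpha)$. On the problem of Theorem \ref{thm:lower}, every algorithm has a distribution on which either $\Exc>\alpha$ or $\UC_\delta\ge c\alpha/4$.
\end{proof}

\subsection{Classification}
Theorem \ref{thm:upper} relies on convexity to keep the typical outputs close to each other. We now show that no such guarantee holds for general learnable problems.

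Let $\Xcal$ be the countable set of pairs $x=(u,g)$, where $u\in\mathbb{N}$ and $g:\mathbb{N}\to\{\pm1\}$ equals $+1$ outside a finite set. We regard $u$ as the name of the instance and $g(v)$ as its guess for the label of an instance named $v$. A subset of $\Xcal\times\{\pm1\}$ is \emph{admissible} if any two of its elements $((u,g),y)$ and $((u',g'),y')$ have different instances and satisfy
\begin{equation}\label{eq:adm}
g(u')=y'\qquad\text{or}\qquad g'(u)=y.
\end{equation}
That is, of any two instances, at least one guesses the label of the other correctly. The admissible sets form a partial concept class in the sense of \cite{alon2021theory}. Its VC dimension is one, because \eqref{eq:adm} forbids one labeling of each pair of instances.

A distribution is \emph{realizable} if its support is admissible. Hypotheses are arbitrary functions $h:\Xcal\to[-1,1]$, and the loss is $\ell(h,(x,y))=(1-yh(x))/2$. This covers both deterministic and randomized classifiers under the zero-one loss.

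\begin{thm}[total failure]\label{thm:class}
Let $n\ge1$ and $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] There is a deterministic $\frac2{\sqrt n}$-stable algorithm with $\E\,\rpop(\Acal_\Scal)\le\frac1{\sqrt n}$ for every realizable $P$.
\item[(b)] Every algorithm satisfies
\[
\sup_{P\ \mathrm{realizable}}\big[\E\,\rpop(\Acal_\Scal)+\UC_\delta(\Acal,P)\big]\ \ge\ \frac12-\delta.
\]
\end{enumerate}
\end{thm}

The algorithm that always returns $h\equiv0$ has risk $1/2$ and $\UC_\delta=0$, so the constant $1/2$ cannot be improved.

\begin{proof}
For (a), the admissible labelings of any finite set of instances form a class of VC dimension at most one. The one-inclusion predictor trained on $k$ examples therefore has expected risk at most $1/(k+1)$ on every realizable distribution \citep{haussler1994predicting,alon2021theory}. Define it arbitrarily where no admissible labeling agrees with its input, and average it over all subsamples of size $k=\lceil\sqrt n\rceil$. The expected risk is unchanged because the loss is affine. Each example appears in a $k/n$ fraction of the subsamples, so the average is $k/n$-stable.

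For (b), we draw a random admissible set in which each guess is correct with probability $2/3$. A majority vote of the training points is then very accurate. But if a test point guesses all training labels correctly, the guesses about its own label become fair coins. Such test points are exponentially rare. Nevertheless, we can fill a typical sample with them.

Let $M\ge2n$. Draw independent uniform labels $y_1,\ldots,y_M\in\{\pm1\}$. Independently of these and of each other, draw for each unordered pair $\{u,v\}\subset[M]$ the signs $(m(u,v),m(v,u))$ uniformly from $\{(+1,+1),(+1,-1),(-1,+1)\}$. Set
\[
x_u=(u,g_u),\qquad g_u(v)=m(u,v)\,y_v\quad\text{for }v\in[M]\setminus\{u\},
\]
with $g_u(v)=+1$ elsewhere. Write $\theta=(y,m)$, and let $P_\theta$ be uniform on $\{(x_u,y_u):u\in[M]\}$. This distribution is realizable.

\pt{Part 1: construct approximate twins}
Under a law $Q_0$, let $\theta$, $a$ and $b$ be independent, with $a$ and $b$ uniform on $[M]^n$. Put $\Scal=(x_{a_i},y_{a_i})_{i\le n}$ and $\Scal'=(x_{b_j},y_{b_j})_{j\le n}$. Let $E$ be the event that the $2n$ indices are distinct and that $m(b_j,a_i)=+1$ for all $i,j$. Define $Q=Q_0(\cdot\mid E)$.

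We claim that, as $M\to\infty$, the total variation distance between the laws of $(\theta,a)$ under $Q$ and under $Q_0$ tends to zero. The density of the first law with respect to the second is $Q_0(E\mid\theta,a)/Q_0(E)$. The denominator tends to $p=(2/3)^{n^2}$. The second moment of the numerator is the probability that $E$ holds for both $(a,b)$ and $(a,\tilde b)$, where $\tilde b$ is an independent copy of $b$. With probability tending to one, all $3n$ indices are distinct, and then the two events involve disjoint sets of pairs. So this second moment tends to $p^2$. The density thus has mean one and variance tending to zero, which proves the claim. The same argument, with an independent copy of $a$, proves it for $(\theta,b)$.

\pt{Part 2: compute the empirical risk on the twin}
Fix $j$, and consider the map that changes the signs of $y_{b_j}$ and of $m(a_1,b_j),\ldots,m(a_n,b_j)$. On $E$ we have $m(b_j,a_i)=+1$, so both values of $m(a_i,b_j)$ are allowed and equally likely. The map therefore preserves $Q$.

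It leaves $\Scal$ unchanged, because each product $m(a_i,b_j)y_{b_j}$ is unchanged. It also leaves $x_{b_j}$ unchanged, because $g_{b_j}$ involves none of the altered signs. But it reverses the label $y_{b_j}$. Hence $\E_Q[y_{b_j}\Acal_\Scal(x_{b_j})]=0$ for every $j$, and
\begin{equation}\label{eq:half}
\E_Q\,\remp(\Acal_\Scal;\Scal')=\frac12.
\end{equation}

For each of the finitely many $\theta$, let $K_\theta$ be any class allowed in \eqref{eq:uc} for $P_\theta$. Since the loss lies in $[0,1]$,
\[
\remp(\Acal_\Scal;\Scal')\le\rpop(\Acal_\Scal)+\mathbf{1}[\Acal_\Scal\notin K_\theta]+\sup_{h\in K_\theta}\big|\remp(h;\Scal')-\rpop(h)\big|.
\]
Apart from the independent seed, the first two terms depend only on $(\theta,a)$ and the third only on $(\theta,b)$. All three lie in $[0,1]$. By Part 1, their expectations under $Q$ and $Q_0$ differ by $o(1)$, uniformly over the classes $K_\theta$. Taking the infimum over these classes and using \eqref{eq:half}, we get
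\[
\frac12\le\E_\theta\big[\E_{\Scal\sim P_\theta^n}\,\rpop(\Acal_\Scal)+\UC_\delta(\Acal,P_\theta)\big]+\delta+o(1).
\]
Letting $M\to\infty$ proves (b).
\end{proof}

\begin{rem}[multiclass classification]
Partial concepts are not essential. Extend each finite admissible set to a total function that outputs a label unique to that set wherever it was undefined. The resulting multiclass class has DS dimension at most one \citep{pabbaraju2024multiclass}, so it is agnostically PAC learnable \citep{brukhim2022characterization}. Every $P_\theta$ is realizable for it. Under the zero-one loss, the same sign change gives \eqref{eq:half} with $\ge$ in place of equality, so part (b) holds for this class too.
\end{rem}

\begin{rem}[scope]
Our twins make the empirical risk larger than the population risk. As \cite{nagarajan2019uniform} observe, a lower bound must use this direction. For a nonnegative loss, the class $\{h:\rpop(h)\le\epsilon\}$ always satisfies $\rpop-\remp\le\epsilon$, but placing the output in this class presupposes the conclusion. Complexity bounds control both directions and are therefore covered. Our theorems do not cover classes that depend on the training set, or arguments that first replace the output by a surrogate built from $P$ \citep{negrea2020defense}.
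\end{rem}

The twins of Theorem \ref{thm:lower} also limit bounds that vary with the hypothesis, as in structural risk minimization. Suppose that, with probability at least $1/2$ over $\Scal'$, the inequality $|\remp(w;\Scal')-\rpop(w)|\le b(w,P)$ holds for all $w$ at once. Then \eqref{eq:main} forces $b(\Acal_\Scal,P)\ge\Delta$ with probability at least $1/4$.

\section{Conclusion}
Uniform convergence cannot replace stability, even when we are free to choose the algorithm and to fit the class to both the algorithm and the distribution. In stochastic convex optimization it squares the sample complexity, and there are learnable classification problems on which it fails at every sample size. The dependence on the dimension remains open. Uniform convergence over the whole ball holds at rate $\widetilde{\mathcal{O}}(\sqrt{d/n})$ \citep{shalev2010learnability}, while our constant lower bound needs $d$ of order $n^2\log n$. We do not know where in between the transition occurs.

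\end{document}
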